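# Unambiguous automata are not properly learnable from queries

Claude

*Autonomous unpublished manuscript*

#### Abstract

Unambiguous automata, $k$-ambiguous automata and reversal-bounded two-way automata can be learned from queries in polynomial time, but the known algorithms conjecture multiplicity automata. We show that ordinary automata cannot take their place. An algorithm that exactly learns $n$-state unambiguous automata from membership and equivalence queries, using arbitrary nondeterministic automata as hypotheses, needs time $2^{n^{\Omega(1)}}$. This bound rests on no unproved assumption. We also show that $k$-ambiguous automata are properly PAC learnable with membership queries if and only if NP = RP. Both lower bounds already hold when the target is a deterministic two-way automaton with two reversals. As a corollary, the size of a minimal unambiguous automaton cannot be approximated within any polynomial unless NP = RP.

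## 1 Introduction

Two kinds of algorithms are known for learning finite automata from queries. Those of the first kind conjecture automata. Angluin [1] learns deterministic automata in this way in polynomial time. Bollig, Habermehl, Kern and Leucker [12] conjecture nondeterministic automata, but their bound is polynomial in the size of the minimal deterministic automaton.

Algorithms of the second kind conjecture multiplicity automata, whose paths carry weights from a field and may cancel [10, 8, 3]. By this method Bergadano, Catalano and Varricchio [9] obtained polynomial time algorithms, for each fixed $k$, for

1. $k$-ambiguous automata, and hence for Sat-$k$-DNF formulas, in which no assignment satisfies more than $k$ terms,

2. deterministic two-way automata with at most $k$ reversals.

These results leave open whether such automata can be learned *properly*, as deterministic automata are, by an algorithm whose hypotheses are automata of the same kind.

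We answer this question negatively in both standard models. Exact learning of unambiguous automata takes time $2^{n^{\Omega(1)}}$, unconditionally, even if every nondeterministic automaton is allowed as a hypothesis (Theorem 1). Proper PAC learning with membership queries is NP-hard, even if the hypothesis may have any polynomial size and any fixed polynomial ambiguity (Theorem 2). In the PAC model some assumption is unavoidable, and NP $\ne$ RP is the weakest possible one.

To our knowledge no superpolynomial lower bound was known for these classes in either model. The lower bounds for automata of Angluin [2] and of Pitt and Warmuth [20] do not allow membership queries. The cryptographic bounds of Angluin and Kharitonov [4] allow them, but hold for every representation of the hypothesis, so they cannot apply to the classes of [9]. NP-hardness of proper learning with membership queries is known for DNF formulas [13], and for decision trees when the hypothesis may be no larger than the target [17].

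We construct a language $G$ with no small nondeterministic automaton, together with small targets $G_r$. On any given word, a random $G_r$ differs from $G$ with exponentially small probability. The passage from such a family to a query lower bound is standard [2, 15]. The difficulty is the lower bound for $G$. This language is the complement of the language of a small unambiguous automaton, and the published lower bounds for such complements are at most quasi-polynomial [21, 14, 5].

Our main tool is a property of random Sat-1-DNF formulas (Lemma 4). Its proof borrows low-degree truncation from pseudo-calibration [7], and a sampling argument from the analysis of voting classifiers [24]. We also use addresses into tables as Raz and McKenzie do [23], and Lemma 7 adapts the reduction of Lund and Yannakakis [18]. The exponents are not optimized. We do not settle proper learning of Sat-$k$-DNF, nor PAC learning with hypotheses of unrestricted ambiguity.

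## 2 Preliminaries

Words are over the alphabet $\{-1,1\}$. A nondeterministic automaton (NFA) may have several initial states. We write $\#H(w)$ for the number of accepting paths of the NFA $H$ on the word $w$. The automaton is $k$-ambiguous if $\#H(w)\le k$ for all $w$, and unambiguous (a UFA) if this holds with $k=1$.

A deterministic two-way automaton (2DFA) accepts by leaving the right end of the tape in a final state. Suppose it has $M$ states and its head reverses direction at most $k$ times. Then its crossing sequences give an equivalent UFA with at most $(M+1)^{k+1}$ states, computable in polynomial time for fixed $k$ [9, Section 5].

A membership query asks whether a word belongs to the target language. An equivalence query submits a hypothesis, and the teacher either confirms it or returns a word on which it is wrong. An *exact* learner uses both kinds of queries and must identify the target whichever counterexamples the teacher chooses. Writing down an automaton with $M$ states takes at least $M$ steps.

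A *PAC* learner with membership queries receives labelled examples from an arbitrary distribution. With probability $1-\delta$ it must output a hypothesis with error at most $\varepsilon$. Its running time must be polynomial in a given bound $n$ on the number of states of the target, the length of the examples, $1/\varepsilon$ and $1/\delta$.

The *density* of a subset of a finite set is its probability under the uniform distribution. We need the following standard estimate.

**Lemma 1** *Let $\xi$ be a sum of independent random variables, the $i$-th of which lies in an interval of length $c_i$. If the event $A$ has probability at least $e^{-m}$, then*
$$\mathbf E[\xi\mid A]\ \ge\ \mathbf E\,\xi-\sqrt{\tfrac m2\textstyle\sum_i c_i^2}.$$

*Proof.* For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{\lambda(\mathbf E\xi-\mathbf E[\xi\mid A])}\le \mathbf E\big[e^{\lambda(\mathbf E\xi-\xi)}\mid A\big]\le e^{m+\lambda^2\sum_i c_i^2/8}.$$
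Take logarithms and optimize $\lambda$. $\square$

We identify a function $c:\{-1,1\}^N\to\mathbb R$ with its multilinear polynomial $\sum_S\hat c(S)\prod_{i\in S}z_i$. The hypercontractive inequality [19, Chapter 9] states that for $0\le\gamma\le1$
$$\sum_S\gamma^{|S|}\hat c(S)^2\le\big(\mathbf E\,|c|^{1+\gamma}\big)^{2/(1+\gamma)}.\tag{1}$$

## 3 Random Sat-1-DNF

We construct polynomially many mutually exclusive terms with the following property: an automaton of moderate size that accepts a noticeable fraction of all words has accepting paths inside almost every term.

Throughout, $m$ is a sufficiently large power of two, and
$$N=m^5,\qquad s=N^{400},\qquad p=m^{-2},\qquad \eta=m^{-1/4}.$$
A *term* is a vector $v\in\{-1,0,1\}^N$, and $|v|$ is its number of nonzero entries. The word $z$ *satisfies* $v$ if $z_i=v_i$ whenever $v_i\neq0$. Under the distribution $\nu$ the entries of $v$ are independent, and take each of the values $1$ and $-1$ with probability $p/2$.

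For a multilinear polynomial $c$, the value $c(v)$ is the average of $c$ over the words satisfying $v$. We write $\tilde c$ for the part of $c$ of degree less than $100$. It has at most $N^{100}$ monomials. If $c\ge0$ on $\{-1,1\}^N$, then every coefficient of $c$ is bounded in absolute value by the mean of $c$.

**Lemma 2** *Let $c:\{-1,1\}^N\to[0,e^m]$ have mean $\beta$. Then*
$$\mathbf E_\nu|c(v)-\tilde c(v)|\le\beta N^{-9}+2N^{100}e^{-4m}.$$
*If $\beta=1$, then also $\mathbf E_\nu(c(v)-1)^2\le e^2/m$.*

*Proof.* Suppose $c/\beta\le e^\kappa$ with $1\le\kappa\le1/p$. Applying (1) to $c/\beta$ with $\gamma=1/\kappa$ gives $\sum_S\kappa^{-|S|}\hat c(S)^2\le e^2\beta^2$. Under $\nu$ distinct monomials are orthogonal, and the monomial of $S$ has second moment $p^{|S|}$. So the part of $c$ of degree at least $j$ has second moment at most $e^2\beta^2(p\kappa)^j$.

Taking $\kappa=m$ and $j=1$ proves the second claim. If $\beta\ge e^{-4m}$, take $\kappa=5m$ and $j=100$. The first claim follows because $e(5/m)^{50}\le N^{-9}$. If $\beta<e^{-4m}$, it follows from $c(v)\ge0$, $\mathbf E_\nu c(v)=\beta$ and $|\tilde c(v)|\le\beta N^{100}$. $\square$

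For real numbers $a_0,a_1$ of either sign, put
$$h(a_0,a_1)=\min\Big\{a_0\ln\frac1{q_0}+a_1\ln\frac1{q_1}\ :\ q_0+q_1=1,\ \ q_0,q_1\ge e^{-N^4}\Big\}.$$
This function is $N^4$-Lipschitz in each argument, and $h(\lambda a_0,\lambda a_1)=\lambda h(a_0,a_1)$ for $\lambda\ge0$.

Call a function of a term *simple* if it has one of the forms
$$P(v),\qquad |v|\,P(v),\qquad [v_i=\sigma]\,P(v),\qquad h(P(v),P'(v)).$$
Here $\sigma=\pm1$, brackets denote an indicator, and $P,P'$ are multilinear polynomials of degree less than $100$ with coefficients in $[-1,1]$. Let $\mathcal K$ be the set of nonnegative combinations of simple functions with total weight at most $N^4$. The number of summands is not restricted.

**Lemma 3** *There is a set $\mathcal N$ of at most $e^{N^{320}}$ functions such that each member of $\mathcal K$ is within $1/N$ of some member of $\mathcal N$ on all terms.*

*Proof.* The zero function is simple, and simple functions are bounded by $2N^{104}$. So each $f\in\mathcal K$ is the expectation of $N^4\varphi$ for a random simple function $\varphi$, where $|N^4\varphi|\le2N^{108}$.

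Average $J=64N^{219}$ independent samples. By Hoeffding's inequality, at a given term the average differs from $f$ by more than $1/(2N)$ with probability at most $2e^{-2N}$. There are only $3^N$ terms, so some such average is within $1/(2N)$ of $f$ everywhere.

Now round all coefficients of the polynomials involved to multiples of $N^{-110}$. This moves the average by at most $2N^{-2}$. There are at most $(2N+3)(3N^{110})^{2N^{100}}$ rounded simple functions, and hence at most $e^{N^{320}}$ rounded averages. $\square$

**Lemma 4** *Let $V$ consist of $s$ terms drawn independently from $\nu$. With probability at least $0.99$ both of the following hold.*

1. *No word satisfies two terms of $V$.*

2. *Let $H$ be any NFA with at most $e^m$ states whose accepted words of length $N$ have density $\alpha\ge e^{-m}$. Then for all but $\eta s$ terms $v\in V$, the average of $\#H$ over the words satisfying $v$ is at least $(1-\eta)\alpha$.*

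*Proof.* Two random terms have no opposite entries with probability $(1-p^2/2)^N\le e^{-m/2}$. So the first property fails with probability at most $s^2e^{-m/2}=o(1)$.

Consider the events $f(v)<-\eta/6$ and $f(v)<2/3$, for $f\in\mathcal N$. By Hoeffding's inequality, except with probability $2|\mathcal N|e^{-2s/N^2}=o(1)$, the frequency of each of these events in $V$ exceeds its $\nu$-probability by at most $1/N$. We show that this implies the second property.

*Unfolding the automaton.* Let $F$ be the set of accepted words of length $N$. Unfold $H$ into an acyclic graph whose source-to-sink paths are the accepting paths of length $N$, and delete the nodes lying on no such path.

A path makes $N+1$ choices: an initial state, and then $N$ transitions. Each choice has at most $2e^m$ options. Replace it by a balanced binary tree, placing the letter read on the last edge. Nodes with two outgoing edges are called *forks*. There are at most $e^{3m}$ forks. Each path meets at most $N^2$ of them, so there are at most $2^{N^2}$ paths.

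Choose one accepting path $\pi_z$ for every $z\in F$. For a fork $g$, a branch $j\in\{0,1\}$, a position $i$ and a sign $\sigma$, define
$$b(z)=\frac{[z\in F]}{\alpha},\qquad b_{g,j}(z)=b(z)\,[\pi_z\text{ takes branch }j\text{ at }g],\qquad c_{i,\sigma}(z)=b(z)\,[z_i=\sigma].$$
All these functions take values in $[0,e^m]$. The mean of $b$ is $1$. The means of the $b_{g,j}$ sum to at most $N^2$, and those of the $c_{i,\sigma}$ sum to $N$.

*An inequality for each term.* Fix a term $v$ and let $\theta=2N^2$. Give weight $e^{-\theta}$ to each edge that reads the letter $-v_i$ at a position $i$, and weight $1$ to every other edge. The weight of a path is the product of the weights of its edges. Let $Z(v)$ be the total weight of all paths, and put
$$R(v)=2^{|v|}Z(v)/|F|.$$

Let $q_{g,j}$ be the fraction of the weight of the paths from $g$ to the sink that is carried by branch $j$. Then $q_{g,0}+q_{g,1}=1$ and $q_{g,j}\ge e^{-\theta N}2^{-N^2}\ge e^{-N^4}$. The product of these fractions along a path telescopes to the weight of the path divided by $Z(v)$. Taking logarithms along $\pi_z$ and multiplying by $b(z)$, we obtain for every word $z$
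$$b(z)\ln R(v)=b(z)\ln\frac{2^{|v|}}{|F|}+\sum_{g,j}b_{g,j}(z)\ln\frac1{q_{g,j}}-\theta\sum_{i,\sigma}[v_i=-\sigma]\,c_{i,\sigma}(z).$$

Since $v$ is fixed, this is a linear relation among polynomials in $z$. It therefore also holds for their parts of degree less than $100$. Evaluating these parts at the point $v$ and using the definition of $h$, we get
$$\tilde b(v)\ln R(v)\ \ge\ \tilde\Psi(v),\tag{2}$$
where
$$\tilde\Psi(v)=\tilde b(v)\ln\frac{2^{|v|}}{|F|}+\sum_g h\big(\tilde b_{g,0}(v),\tilde b_{g,1}(v)\big)-\theta\sum_{i,\sigma}[v_i=-\sigma]\,\tilde c_{i,\sigma}(v).$$

Both $\tilde b$ and $\tilde\Psi$ belong to $\mathcal K$. To see this, factor the mean of $c_{i,\sigma}$ out of $\tilde c_{i,\sigma}$, and the mean of $b_{g,0}+b_{g,1}$ out of the summand for $g$. Minus signs are absorbed into the polynomials. The total weight is at most $1+N+N^2+\theta N\le N^4$.

*Terms drawn from $\nu$.* Define $\Psi$ like $\tilde\Psi$, but without truncating any polynomial. We claim that every term $v$ satisfies
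$$\Psi(v)\ge b(v)-1.\tag{3}$$
Let $F_v$ be the set of words of $F$ satisfying $v$, so that $b(v)=2^{|v|}|F_v|/|F|$. If $F_v$ is empty, then $\Psi(v)=0$ and (3) holds.

Otherwise, note first that the last sum in $\Psi(v)$ vanishes. The minimizers in the summands $h$ give branching probabilities at the forks, and thus a probability distribution $Q$ on paths. Since the paths $\pi_z$ are distinct, Jensen's inequality yields
$$\sum_g h\big(b_{g,0}(v),b_{g,1}(v)\big)=\frac{b(v)}{|F_v|}\sum_{z\in F_v}\ln\frac1{Q(\pi_z)}\ \ge\ b(v)\ln|F_v|.$$
Hence $\Psi(v)\ge b(v)\ln b(v)\ge b(v)-1$, which proves (3).

The expression $\Psi$ is $N^4$-Lipschitz in each of the polynomials it contains. There are at most $3e^{3m}$ of them, and their means sum to at most $2N^2$. By Lemma 2,
$$\mathbf E_\nu|\Psi-\tilde\Psi|\le N^4\big(2N^{-7}+6N^{100}e^{-m}\big)\le N^{-2},\qquad \mathbf E_\nu|b-\tilde b|\le N^{-2},\qquad \mathbf E_\nu(b-1)^2\le \frac{e^2}{m}.$$
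By the inequalities of Markov and Chebyshev, outside a set of $\nu$-probability $O(m^{-1/2})$ we have $|\Psi-\tilde\Psi|\le1/N$, $|b-\tilde b|\le1/N$ and $|b-1|\le\eta/8$. Together with (3), this gives $\tilde\Psi\ge-\eta/8-1/N$ and $\tilde b\ge3/4$.

*Terms of $V$.* Let $f,f'\in\mathcal N$ approximate $\tilde\Psi$ and $\tilde b$. The events $f<-\eta/6$ and $f'<2/3$ have $\nu$-probability $O(m^{-1/2})$. So at most $\eta s$ terms of $V$ lie in either of them. Every other $v\in V$ has $\tilde\Psi(v)\ge-\eta/4$ and $\tilde b(v)\ge1/2$, and (2) gives $R(v)\ge e^{-\eta/2}\ge1-\eta/2$.

Paths whose word does not satisfy $v$ contribute at most $2^N2^{N^2}e^{-\theta}<\eta/2$ to $R(v)$. The remaining contribution is exactly $1/\alpha$ times the average of $\#H$ over the words satisfying $v$. $\square$

From now on $V$ is a set of terms with these two properties.

## 4 Two-way automata

We now define the targets. Let $T\ge4$ and $B$ be integers, with $B+1$ a power of two. Let $\mathcal R$ be a nonempty subset of $\{0,1,\dots,B\}^T$, whose elements are called *routes*. We choose $m\ge\max\{(8T)^4,B+1\}$ large enough that $\mathcal R$ is accepted by a deterministic automaton with at most $m$ states. Put $\ell=s^8$.

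An input consists of $T$ *stages*. Stage $t$ has four *fields*, in this order:

1. a route table $X_t$, with an entry $X_t[v]\in\{0,\dots,B\}$ for every $v\in V$,

2. addresses $P_t[1],\dots,P_t[B]\in\{1,\dots,\ell\}$,

3. name tables $Y_{t,1},\dots,Y_{t,B}$, each a list of $\ell$ elements of $V$,

4. a word $z_t\in\{-1,1\}^N$.

Define $\mathrm{name}_t(j)=Y_{t,j}[P_t[j]]$. All entries are written in binary, with terms referred to by their index in $V$. Every range has a power of two as its size. So the inputs are exactly the binary words of one length $L$, and $L\le s\ell$.

**Definition 1** *A term $v\in V$ survives in an input if*

- *$(X_1[v],\dots,X_T[v])$ is a route,*
- *$\mathrm{name}_t(X_t[v])=v$ for every $t$ with $X_t[v]\ne0$, and*
- *$z_t$ satisfies $v$ for every $t$.*

*The language $G$ consists of the words of length $L$ in which no term survives.*

Since the terms are mutually exclusive, a word has at most one survivor. For the same reason $\sum_{v\in V}2^{-|v|}\le1$ and every $|v|\ge1$. So the density of $G$ is at least
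$$1-\sum_{v\in V}2^{-|v|T}\ \ge\ 1-2^{1-T}\ \ge\ 7/8.$$

All the addresses of a stage precede its name tables. Reading one name per stage therefore takes little memory, whereas reading many takes much more. A *selection* is a vector $r\in\{1,\dots,B\}^T$. It *meets* the route $\rho$ if $r_t=\rho_t$ for some $t$.

**Lemma 5** *For every selection $r$ there is a language $G_r$, with $G\subseteq G_r\subseteq\{-1,1\}^L$, such that:*

1. *$G_r$ is accepted by a 2DFA with two reversals and fewer than $\ell^3$ states, and hence by a UFA with at most $\ell^9$ states.*

2. *If $w\in G_r\setminus G$, then $r$ does not meet the route of the survivor of $w$.*

*Proof.* The automaton keeps the position of its head in its state and rejects words of any length other than $L$.

During a first pass it maintains a *candidate* in $V$, initially undefined. In stage $t$ it stores $P_t[r_t]$ and uses it to read $u=\mathrm{name}_t(r_t)$. It then tests both $u$ and the current candidate against $z_t$. At most one term is satisfied by $z_t$. If one of the two passes, it becomes the candidate, and otherwise the candidate becomes undefined.

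On reaching position $L$ the automaton returns to the first position. During a second pass it tests the three conditions of Definition 1 for the final candidate. This needs the automaton for $\mathcal R$, one entry of the route table and one address at a time. It accepts unless the candidate is defined and survives. Let $G_r$ be the accepted language.

Clearly $G\subseteq G_r$. The number of states is $O(L\,\ell\,s^2m^2)$, which is less than $\ell^3$.

Suppose that $v$ survives in $w$ and that $X_t[v]=r_t$ for some $t$. Then $v$ is the name read in stage $t$. All of $z_t,\dots,z_T$ satisfy $v$, so $v$ becomes the candidate and remains so. Thus $w\notin G_r$. $\square$

In particular, if $r$ meets every route then $G_r=G$.

## 5 Nondeterministic automata

We next prove a converse of Lemma 5. If no choice of a few names per stage meets all routes, then $G$ has no small NFA, whatever that automaton chooses to remember or to guess.

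**Definition 2** *The set $\mathcal R$ is $K$-evasive if, for all sets $S_1,\dots,S_T\subseteq\{1,\dots,B\}$ of size at most $K$, some route $\rho$ has $\rho_t\notin S_t$ for every $t$.*

A *planted word* is drawn as follows. Choose $\rho\in\mathcal R$ and $v\in V$ uniformly. Then choose uniformly among the words in which $v$ survives with route $\rho$. A planted word never belongs to $G$. Let $\omega$ be the largest number of nonzero entries of a route.

**Lemma 6** *Let $\mathcal R$ be $K$-evasive, and let $H$ be an NFA with $M$ states, where*
$$\ln(16TM^2)\le\min\Big\{m,\ \frac K4\ln\ell\Big\}.\tag{4}$$
*If $H$ accepts at least half of the words of length $L$, then the expectation of $\#H$ on a planted word is at least $4^{-\omega}/(8|\mathcal R|)$.*

*Proof.* Put $\mu=\ln(16TM^2)$. For each of the $4T$ fields and each pair of states $q,q'$, consider the set of contents of that field which lead from $q$ to $q'$. Call this set *thin* if its density is below $e^{-\mu}$. A uniform word has some field in a thin set with probability at most $4TM^2e^{-\mu}=1/4$.

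A sequence of states $q_0,\dots,q_{4T}$, with $q_0$ initial and $q_{4T}$ final, determines one such set for each field. Call the sequence *good* if none of these sets is thin, and let its *volume* be the product of their densities. Every accepted word with no field in a thin set lies in the product of the sets of some good sequence. So the volumes of the good sequences sum to at least $1/4$.

Fix a good sequence. Let $\mathcal X_t$, $\mathcal P_t$, $\mathcal Y_t$ and $\mathcal Z_t$ be its sets in stage $t$.

*Choosing a route.* Let $P$ be uniform in $\mathcal P_t$. Let $S_t$ be the set of indices $j$ for which $P[j]$ has entropy below $\frac34\ln\ell$, measured with natural logarithms. Each of the $B$ addresses has entropy at most $\ln\ell$, and by subadditivity their entropies sum to at least $B\ln\ell-\mu$. Hence $|S_t|\le4\mu/\ln\ell\le K$. Fix a route $\rho$ with $\rho_t\notin S_t$ for all $t$.

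Given $\rho$ and $v$, the parts $X_t$, $(P_t,Y_t)$ and $z_t$ of a planted word are mutually independent over all stages. We treat them in turn.

*Addresses and names.* If $\rho_t=0$, then $(P_t,Y_t)$ is uniform. Suppose that $j=\rho_t\ne0$, and let $\lambda_a$ be the probability that $P[j]=a$. Call the address $a$ *light* if $\lambda_a\le\ell^{-1/2}$, and let $\lambda$ be the total probability of the light addresses. The entropy of $P[j]$ is at most
$$\frac{1-\lambda}2\ln\ell+\lambda\ln\frac\ell\lambda\ \le\ \frac{1+\lambda}2\ln\ell+1.$$
Since $j\notin S_t$, it follows that $\lambda\ge1/3$.

Fix any $v\in V$. For uniform name tables $Y$, the sum $\sum_{a\text{ light}}\lambda_a\,[Y_j[a]=v]$ has mean $\lambda/s$. Moreover $\sum_{a\text{ light}}\lambda_a^2\le\ell^{-1/2}$. Apply Lemma 1 to the event $\mathcal Y_t$. For $(P,Y)$ uniform in $\mathcal P_t\times\mathcal Y_t$ we obtain
$$\Pr\big[Y_j[P[j]]=v\big]\ \ge\ \frac1{3s}-\sqrt{\frac m{2\sqrt\ell}}\ \ge\ \frac1{4s}.$$
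In a planted word, $(P_t,Y_t)$ is uniform subject to $\mathrm{name}_t(j)=v$, a condition of probability $1/s$. By Bayes' rule, it lies in $\mathcal P_t\times\mathcal Y_t$ with probability at least a quarter of the density of that set.

*Route tables.* Let $X$ be uniform in $\mathcal X_t$. Let $U$ be the set of terms $v$ for which $\Pr[X[v]=\rho_t]<(1-\eta)/(B+1)$. Lemma 1, applied to $\sum_{v\in U}[X[v]=\rho_t]$, gives
$$\frac{\eta\,|U|}{B+1}\le\sqrt{\frac{m|U|}2}.$$
So $|U|\le m^4\le\eta s$. For $v\notin U$, the planted table $X_t$ lies in $\mathcal X_t$ with probability at least $1-\eta$ times the density of $\mathcal X_t$.

*The words $z_t$.* Apply Lemma 4 to $H$ with the single initial state $q_{4t-1}$ and the single final state $q_{4t}$. For all but $\eta s$ terms $v$, the expected number of paths between these states on the planted $z_t$ is at least $1-\eta$ times the density of $\mathcal Z_t$.

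*Combining the fields.* Since $\eta\le1/(8T)$, at most $2T\eta s\le s/4$ terms are exceptional in some stage, and $(1-\eta)^{2T}\ge3/4$. Condition on the route $\rho$ and on any term that is not exceptional. The expected number of accepting paths passing through $q_0,\dots,q_{4T}$ at the field boundaries is then at least $\frac34\,4^{-\omega}$ times the volume of the sequence.

The route $\rho$ is drawn with probability $1/|\mathcal R|$, and different sequences account for different paths. Summing over the good sequences, the expectation of $\#H$ is at least
$$\frac14\cdot\frac34\cdot\frac34\cdot\frac{4^{-\omega}}{|\mathcal R|}\ \ge\ \frac{4^{-\omega}}{8|\mathcal R|}.\qquad\square$$

We apply the lemma to exact learning. Let $B$ be large, and take
$$T=B^2,\qquad \mathcal R=\{1,\dots,B\}^T.$$
Let $m$ be the least power of two that is at least $(8T)^4$. Then $\ell$ is polynomial in $B$.

The set $\mathcal R$ is $(B-1)$-evasive, and (4) holds for every $M\le2^B$. So an NFA $H$ with at most $2^B$ states either accepts fewer than half of the words of length $L$, or accepts a planted word. In both cases it disagrees with $G$ on a word of length $L$. Let $w_H$ be the lexicographically first such word.

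On the other hand, fix any word $w$ and choose the selection $r$ uniformly. Since $w$ has at most one survivor, Lemma 5 gives
$$\Pr_r[\,G_r\text{ and }G\text{ disagree on }w\,]\le(1-1/B)^T\le e^{-B}.\tag{5}$$

Consider any learner whose hypotheses, including its final output, are NFAs, and fix its random choices. Answer its membership queries according to $G$, and answer an equivalence query $H$ with the counterexample $w_H$. Stop it as soon as it exceeds $2^B$ queries or writes an automaton with more than $2^B$ states.

Let $W$ consist of the words asked in the membership queries we answered, together with the words $w_H$ for all its hypotheses with at most $2^B$ states. This set has at most $2^B+1$ elements and does not depend on $r$. By (5), except with probability $(2^B+1)e^{-B}=o(1)$, the languages $G_r$ and $G$ agree on $W$. In that case every answer was correct for the target $G_r$, and none of these hypotheses accepts $G_r$.

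Now average over the random choices of the learner. We find a selection $r$ for which it succeeds within these limits only with probability $o(1)$, against a teacher that returns $w_H$ whenever this word is a counterexample. The counterexamples used have length $L\le\ell^9$. Given $n$, take the largest admissible $B$ with $\ell^9\le n$, so that $B=n^{\Omega(1)}$. We have proved the following.

**Theorem 1** *There is a constant $c>0$ such that the following holds for all large $n$. Suppose that an algorithm exactly learns $n$-state unambiguous automata with probability at least $1/2$, from membership and equivalence queries, using NFAs as hypotheses. Then on some target it makes more than $2^{n^c}$ queries or writes a hypothesis with more than $2^{n^c}$ states, after receiving only counterexamples of length at most $n$. The same holds when the targets are $n$-state 2DFAs with two reversals.*

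The theorem places no bound on the computation performed between queries. Through crossing sequences it also excludes two-way hypotheses with $M$ states and $k$ reversals whenever $(M+1)^{k+1}\le2^{n^c}$. With multiplicity automata as hypotheses, the same targets are learned in polynomial time [10].

## 6 $k$-ambiguous automata

In the PAC model the teacher cannot adapt its examples to the hypotheses, so the obstacle has to be computational. We obtain it by making a good selection hard to find.

An instance of *label cover* with $D$ labels is a bipartite graph with a map $\pi_{xy}:\{1,\dots,D\}\to\{1,\dots,D\}$ on each edge $(x,y)$. A labelling of the vertices satisfies this edge if $\pi_{xy}$ sends the label of $x$ to the label of $y$. We use the following consequence of the PCP theorem [6] and parallel repetition [22]. For every $\gamma>0$ there is a constant $D$ for which it is NP-hard to distinguish instances where some labelling satisfies every edge from instances where every labelling satisfies less than a fraction $\gamma$ of the edges.

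**Lemma 7** *For every $K$ there are constants $B$ and $\omega$ with the following property. Given a list $\mathcal R\subseteq\{0,\dots,B\}^T$ of routes, each with at most $\omega$ nonzero entries, it is NP-hard to distinguish the case where some selection meets every route from the case where $\mathcal R$ is $K$-evasive.*

*Proof.* Take an instance of label cover with $\gamma=1/(4K^2)$. Choose $B\ge D$ with $B+1$ a power of two, and give each vertex its own $2D$ stages.

Consider an edge $(x,y)$, a set $C\subseteq\{1,\dots,D\}$, and injections $i$ and $j$ of $\{1,\dots,D\}$ into the stages of $x$ and of $y$ respectively. For every such choice include the route with
$$\rho_{i(a)}=a\ \text{ whenever }\pi_{xy}(a)\in C,\qquad \rho_{j(a')}=a'\ \text{ whenever }a'\notin C,$$
and with zeros elsewhere. There are constantly many routes per edge, and $\omega=2D$ suffices.

Suppose that a labelling satisfies every edge. In every stage of a vertex, select the label of that vertex. This selection meets the route above in a stage of $x$ if the label of $y$ lies in $C$, and in a stage of $y$ otherwise.

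Suppose instead that every labelling satisfies less than a fraction $\gamma$ of the edges, and let sets $S_t$ of size at most $K$ be given. Call a label *frequent* at a vertex if it lies in $S_t$ for more than $D$ of the stages of that vertex. Each vertex has fewer than $2K$ frequent labels.

Give each vertex a random frequent label, or an arbitrary label if it has none. If $\pi_{xy}$ sends some frequent label of $x$ to a frequent label of $y$, then the edge $(x,y)$ is satisfied with probability at least $\gamma$. So for some edge $(x,y)$ this does not happen.

Let $C$ be the set of frequent labels of $y$. A label that is not frequent at a vertex is absent from $S_t$ in at least $D$ of its stages. So we can greedily choose $i$ and $j$ to send every such label to a stage where it is absent. The resulting route uses only such labels, and therefore avoids every $S_t$. $\square$

Fix a constant $a$. Suppose that a polynomial time algorithm PAC learns the targets $G_r$ with membership queries, and outputs an NFA with at most $n^a$ accepting paths on every word. We run it with
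$$n=\ell^9,\qquad\varepsilon=\frac1{\ell\,n^a},\qquad\delta=\frac1{10}.$$
Its running time is then at most $\ell^{A}$, for an integer $A$ that depends only on the learner and on $a$. Put $K=8A+4$.

Take an instance $\mathcal R$ of Lemma 7 for this $K$. Choose a sufficiently large admissible $m\ge T|\mathcal R|+2$, polynomial in the size of the instance. Draw $V$ at random. It has the properties of Lemma 4 with probability at least $0.99$.

Run the learner for at most $\ell^A$ steps with target $G$. Each example is a uniform word of length $L$ with probability $1/2$, and a planted word otherwise. Examples and membership queries can be simulated in polynomial time directly from Definition 1. If the learner does not return an NFA, reject the instance.

If it returns an NFA $H$, we perform two tests.

1. Estimate the density of the accepted words of length $L$ by sampling, to within $1/10$ with probability $0.99$. Require the estimate to be at least $5/8$.

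2. Compute the expectation of $\#H$ on a planted word. Require it to be at most $2/\ell$.

The second computation is exact and takes polynomial time. For fixed $\rho$ and $v$, the possible planted words are accepted by a deterministic automaton of polynomial size, as in the second pass of Lemma 5. It suffices to count paths in this automaton and in its product with $H$. We accept the instance if both tests succeed.

If some selection $r$ meets every route, then $G=G_r$ is a legal target. With probability $9/10$ the hypothesis then has error at most $2\varepsilon$ on each half of the distribution. It accepts a fraction at least $7/8-2\varepsilon\ge3/4$ of all words of length $L$. Its expected number of paths on a planted word is at most $2\varepsilon n^a=2/\ell$. So both tests succeed, barring a sampling error.

Now let $\mathcal R$ be $K$-evasive. Since $H$ has at most $\ell^A$ states, we have
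$$\ln(16TM^2)\le(2A+1)\ln\ell=\frac K4\ln\ell\le m,$$
so (4) holds. If the first test succeeds without a sampling error, then $H$ accepts at least half of the words of length $L$. By Lemma 6 the expectation in the second test is at least $4^{-\omega}/(8|\mathcal R|)$. This exceeds $2/\ell$, because $\omega$ is constant and $|\mathcal R|\le m$. So the instance is rejected.

We conclude that NP $\subseteq$ BPP, which implies NP = RP. The argument also covers two-way hypotheses with a constant number of reversals, since these convert to UFAs in polynomial time.

For the converse, recall that $k$-ambiguity is decidable in polynomial time for fixed $k$ [25]. If NP = RP, we can therefore find an $n$-state $k$-ambiguous automaton consistent with a sample in randomized polynomial time. By Occam's razor [11] this is a proper PAC learner. This establishes the following.

**Theorem 2** *For every fixed $k\ge1$, the class of $k$-ambiguous automata is properly PAC learnable with membership queries if and only if NP = RP. Moreover, unless NP = RP, neither unambiguous automata nor 2DFAs with two reversals are PAC learnable with membership queries by $n^a$-ambiguous automata, or by 2DFAs with $a$ reversals, for any constant $a$.*

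## 7 Minimal automata

Minimizing unambiguous automata exactly is NP-hard [16]. The construction of the previous section shows that even a very rough approximation is hard.

For the instances of Lemma 7 the number $B$ is a constant, and every route has a nonzero entry. Modify the first pass of Lemma 5 so that it stores all $B$ addresses of a stage and tests all $B$ names. A survivor then always becomes the final candidate. The resulting 2DFA accepts $G$, makes two reversals and has $\ell^{O(B)}$ states. So a UFA for $G$ can be constructed in polynomial time without knowing a selection.

Fix an integer $A$ and take $K=72A+4$. If some selection meets every route, then $G$ has a UFA with at most $\ell^9$ states. If $\mathcal R$ is $K$-evasive, then (4) holds for $M\le\ell^{9A}$, so by Lemma 6 every NFA for $G$ has more than $\ell^{9A}$ states. The size of an approximately minimal automaton thus distinguishes the two cases, and we obtain the following.

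**Theorem 3** *Unless NP = RP, for no constant $A$ is there a polynomial time algorithm which, given an unambiguous automaton, outputs an equivalent NFA with at most $\mathrm{opt}^A$ states, where $\mathrm{opt}$ is the number of states of a smallest equivalent unambiguous automaton.*
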